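\documentclass[11pt]{article}

\usepackage[margin=1in]{geometry}
\usepackage{amsmath,amssymb,amsthm}
\usepackage{enumitem}

\def\E{{\mathbb E}}
\def\R{{\mathbb R}}
\def\I{{\mathcal I}}
\def\eps{{\varepsilon}}
\DeclareMathOperator{\tr}{tr}

\newtheorem{assumption}{Assumption}
\newtheorem{lemma}{Lemma}
\newtheorem{proposition}{Proposition}
\newtheorem{theorem}{Theorem}

\begin{document}

\title{Approximation of Epsilon-Greedy Regret via Perfect Information}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
A recommendation system that uses epsilon-greedy exploration must decide how much traffic to randomize in each batch. Che, Ceylan, McInerney and Kallus make this choice by minimizing a differentiable approximation of Bayesian regret. Their main theorem bounds its error over $n$ users by $O(n^{1/4}\log(1/\delta))$ with probability $1-\delta$, using the matrix Bernstein inequality and a perturbation analysis of the posterior covariance. In this work, we give a short proof that needs neither. We compare both the exact and the approximate regret with that of a platform that is told the item embeddings after the first batch. This leaves one scalar to control, which we do by exchangeability and Markov's inequality. The proof is self-contained, holds for every $n$, allows a singular design, and improves the bound to $O(\log(1/\delta))$.
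\end{abstract}

\section{Introduction}

When new items enter a recommendation system, a common way to learn about them is to show a random item to a fraction $\eps_t$ of the users in period $t$ and to serve the others greedily. Che, Ceylan, McInerney and Kallus~\cite{che2025} tune these fractions by gradient descent on Bayesian regret $J_1$. To obtain a convenient objective $\overline J_1$, they replace the random design matrix in each posterior update by its mean. Their approximation theorem supports this step: for bounded user embeddings, fixed positive exploration rates and batch sizes proportional to $n$, with probability at least $1-\delta$,
\begin{align}
\label{eqn:original}
|J_1-\overline J_1|=O(n^{1/4}\log(1/\delta))\qquad\text{as }n\to\infty.
\end{align}

The only proof of~\eqref{eqn:original} that we know of is the original one. It follows the difference between the two design matrices through three stages:
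\begin{itemize}[leftmargin=0.5cm]
\item \textbf{Concentration:} The matrix Bernstein inequality~\cite{tropp2012}, with a bound on the matrix variance, shows that the difference has order $n^{1/2}$.
\item \textbf{Inversion:} A resolvent identity and an eigenvalue perturbation bound show that the posterior covariances differ by order $n^{-3/2}$.
\item \textbf{Gaussian comparison:} A square-root inequality and a bound on Gaussian maxima turn this into an error of order $n^{-3/4}$ per user.
\end{itemize}

Our observation is that the two design matrices never have to be compared. The first batch alone brings the greedy policy within $O(1/n)$ per user of the reward available under \emph{perfect information}, and it does so under either design. Both objectives therefore lie within $O(1)$ of the same number. Our contributions are the following:
\begin{itemize}[leftmargin=0.5cm]
\item We prove~\eqref{eqn:original} from two lemmas of a few lines each. The only tail bound we use for it is Markov's inequality.
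\item The proof removes the factor $n^{1/4}$ and gives an explicit constant for every $n$. It covers singular population design matrices, which the statement in~\cite{che2025} permits although its proof divides by the smallest eigenvalue.
\item Our constant depends on the prior covariance, which is fixed in~\eqref{eqn:original}. As a separate complement, we give a bound that is uniform over priors, for use when the problem is re-solved from later posteriors.
\end{itemize}

Section~\ref{sec:related_work} credits the ideas we use, and Section~\ref{sec:setting} describes the model. Section~\ref{sec:regret} states the two lemmas and the theorem. Section~\ref{sec:opt} turns to optimization and re-solving, and Section~\ref{sec:conclusion} concludes. All proofs are in Appendix~\ref{sec:appendix}.

\section{Related Work}
\label{sec:related_work}

Our argument draws on Bayesian decision theory and on the analysis of ridge regression.

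\paragraph{Planning for Batched Bandits}
The model, the regret formula and the approximation are those of~\cite{che2025}, which builds on the planning framework of Che, Jiang, Namkoong and Wang~\cite{che2024}. We keep one device from the proof in~\cite{che2025}: for a fixed user, two vectors of predicted rewards can be coupled through the same scalar Gaussians.

\paragraph{Value of Information}
Comparing sample information with perfect information is classical, and the Gaussian case is developed by Raiffa and Schlaifer~\cite{raiffa1961}. The rate $1/n$ for the gap is also familiar. For example, Komiyama, Ariu, Kato and Qin~\cite{komiyama2021} establish it for Bayesian simple regret in best-arm identification. What we add is that this comparison is enough to prove~\eqref{eqn:original}.

\paragraph{Regression with Random Design}
Mourtada and Rosasco~\cite{mourtada2022}, following Mourtada and Ga\"iffas~\cite{gaiffas2022}, use exchangeability in place of matrix concentration. Our Lemma~\ref{lemma:variance} is a coarse form of Lemma~2 of~\cite{mourtada2022}, and we prove it in full by their method. That method gives bounds in expectation. We obtain a tail bound by the standard device of repetition on independent groups (see, e.g.,~\cite{jerrum1986}), which applies here because more data can only reduce posterior variance.

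\section{Setting}
\label{sec:setting}

We work with the batched linear contextual bandit of~\cite{che2025}. There are $K$ items and $T$ periods. Period $t$ brings $n_t=\lambda_t n\in\mathbb N$ users, where $\lambda_t\in(0,1)$ and $\sum_t\lambda_t=1$. User $i$ has an embedding $X_i\sim\mu$ in $\R^d$, and item $a$ has an unknown embedding $\theta_a\in\R^d$. Showing $a$ to $i$ yields the reward $X_i^\top\theta_a+\eta_i$, where $\eta_i$ is noise. Regret is measured against $r^*(x)=\max_a x^\top\theta_a$.

The platform fixes exploration rates $\eps_1,\dots,\eps_T\in[0,1]$. For each user $i$ in period $t$, it draws $\xi_i\sim\mathrm{Ber}(\eps_t)$ and a uniformly random item $A_i$. It shows $A_i$ if $\xi_i=1$, and otherwise shows an item with the highest posterior mean reward. All of the $X_i,\xi_i,A_i,\eta_i$ and $\theta$ are independent. We call the triples $(X_i,\xi_i,A_i)$ the \emph{design}.

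Our first assumption collects the three modeling assumptions of~\cite{che2025}.
\begin{assumption}
\label{ass:model}
The noise is $N(0,s^2)$ with $s>0$. Under the prior, the $\theta_a\sim N(\beta_{1,a},\Sigma_{1,a})$ are independent, with $\Sigma_{1,a}\succ0$. The posterior in period $t$ uses only the users from earlier periods with $\xi_i=1$.
\end{assumption}
The second is the hypothesis of their theorem.
\begin{assumption}
\label{ass:bounded}
$\|X_i\|_2^2\le C$ with probability one.
\end{assumption}

Let $Y_{i,a}\equiv s^{-1}\xi_i\mathbf 1\{A_i=a\}X_i$. For a user in period $t$ we have $\E[Y_{i,a}Y_{i,a}^\top]=\eps_t\I$, where
\[
\I\equiv s^{-2}K^{-1}\E_{X\sim\mu}[XX^\top]
\]
is the population design matrix. The posterior covariance of $\theta_a$ in period $t$ and its approximation are
\begin{align}
\label{eqn:cov}
\Sigma_{t,a}=\Big(\Sigma_{1,a}^{-1}+\sum_{i\text{ before period }t}Y_{i,a}Y_{i,a}^\top\Big)^{-1},
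\qquad
\overline\Sigma_{t,a}=\Big(\Sigma_{1,a}^{-1}+\sum_{l<t}\eps_ln_l\I\Big)^{-1}.
\end{align}
Dropping the index $a$ denotes the block-diagonal matrix over all items. We write $\gamma$ for the smallest \emph{positive} eigenvalue of $\I$. (If $\I=0$, then $X=0$ almost surely and there is nothing to prove.)

\section{Approximating Bayesian Regret}
\label{sec:regret}

We begin by defining the objectives. For a block-diagonal matrix $S$ with $0\preceq S\preceq\Sigma_1$, let
\[
V(S)\equiv\E_{X,Z}\Big[\max_a X^\top\big(\beta_{1,a}+(\Sigma_{1,a}-S_a)^{1/2}Z_a\big)\Big],
\]
where $X\sim\mu$ and $Z_1,\dots,Z_K\sim N(0,I_d)$ are independent. This is the greedy reward per user when the posterior covariance is $S$. In particular, $V(0)$ is the reward under perfect information. With $\bar\beta_1=K^{-1}\sum_a\beta_{1,a}$, set
\begin{align}
\label{eqn:J}
\widehat J_1\equiv n\E[r^*(X)]-\sum_{t=1}^Tn_t\Big(\eps_t\E[X^\top\bar\beta_1]+(1-\eps_t)V(\Sigma_t)\Big),
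\qquad J_1\equiv\E[\widehat J_1].
\end{align}
The differentiable approximation $\overline J_1$ is $\widehat J_1$ with $\overline\Sigma_t$ in place of $\Sigma_t$. The following identity explains these definitions. We include its short, standard proof for completeness.

\begin{proposition}[\cite{che2025}]
\label{prop:regret}
Under Assumptions~\ref{ass:model} and~\ref{ass:bounded}, the Bayesian regret of the policy is $J_1$.
\end{proposition}

There are two ways to read~\eqref{eqn:original}. The definition of $J_1$ in~\cite{che2025} averages over the design, whereas the probability statement and its proof concern the value at the realized design, which we have called $\widehat J_1$. We prove the bound for both.

The only feature of a posterior covariance that we need is the scalar
\[
U(S)\equiv\sum\nolimits_a\tr(\I S_a).
\]
It is the posterior variance of the mean reward, averaged over users and items and divided by $s^2$. It is nondecreasing in $S$. Our first lemma shows that the cost of imperfect information is at most \emph{linear} in this variance.

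\begin{lemma}
\label{lemma:perfect}
Suppose Assumptions~\ref{ass:model} and~\ref{ass:bounded} hold, and let $\kappa\equiv\gamma^{-1}\sqrt{C/\lambda_{\min}(\Sigma_1)}$. For every block-diagonal $S$ with $0\preceq S\preceq\Sigma_1$,
\[
|V(0)-V(S)|\le\kappa\,U(S).
\]
\end{lemma}

Our second lemma shows that $m$ users leave a variance of order $1/m$. For a set $B$ of users, let $\Sigma^B_a\equiv(\Sigma_{1,a}^{-1}+\sum_{i\in B}Y_{i,a}Y_{i,a}^\top)^{-1}$ be the posterior covariance based on $B$ alone.

\begin{lemma}[after~\cite{mourtada2022}]
\label{lemma:variance}
Suppose Assumptions~\ref{ass:model} and~\ref{ass:bounded} hold and $\eps_1>0$, and let $L\equiv C\lambda_{\max}(\Sigma_1)/s^2$. For any fixed set $B$ of $m\ge0$ users in the first batch,
\[
\E[U(\Sigma^B)]\le\frac{(1+L)Kd}{\eps_1(m+1)}.
\]
\end{lemma}

Taking $B$ to be the whole first batch gives a loss of order $1/n$ for each later user, and so a bounded loss in total. This leads to the main result.

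\begin{theorem}
\label{thm:main}
Suppose Assumptions~\ref{ass:model} and~\ref{ass:bounded} hold and $\eps_1>0$. Let $c\equiv\kappa(1+L)Kd/(\lambda_1\eps_1)$. For every $n$ we have $|J_1-\overline J_1|\le2c$. Moreover, for every $n$ and every $\delta\in(0,1)$, with probability at least $1-\delta$,
\begin{align}
\label{eqn:main}
|\widehat J_1-\overline J_1|\le3c\,\lceil\log_2(1/\delta)\rceil.
\end{align}
\end{theorem}
\noindent The lemmas and the theorem are proved in Appendix~\ref{sec:appendix}.

The constant $c$ depends on neither $n$ nor $\delta$. The right side of~\eqref{eqn:main} is at most $9c\log(1/\delta)$ for $\delta\le1/2$. For $1/2<\delta<1$ it equals $3c$, which is below $cn^{1/4}\log(1/\delta)$ for large $n$. Theorem~\ref{thm:main} therefore implies~\eqref{eqn:original} under both readings. It also improves the error in average regret from $O(n^{-3/4})$ to $O(n^{-1})$. Only the first exploration rate has to be positive, so the theorem covers schedules that stop exploring after the first batch.

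\section{Consequences for Optimization}
\label{sec:opt}

Suppose the platform optimizes over a set of schedules on which $\eps_1\ge\eps_{\min}>0$. The first bound of Theorem~\ref{thm:main} holds throughout this set, with $c$ evaluated at $\eps_{\min}$. A minimizer of $\overline J_1$ therefore has Bayesian regret within $4c$ of the best schedule in the set.

\paragraph{Re-solving}
The model-predictive controller of~\cite{che2025} uses the analogous objectives $J_t$, $\widehat J_t$ and $\overline J_t$, which start from a posterior $(\beta_t,\Sigma_t)$ in period $t$. For any given posterior, Theorem~\ref{thm:main} extends to them by renumbering the periods, with $\Sigma_t$ and $\lambda_t\eps_t$ replacing $\Sigma_1$ and $\lambda_1\eps_1$ in $c$.

One may also let the starting covariance shrink with $n$, as it does along a run of the controller. Then $\kappa$ grows, whereas the constants in the argument of~\cite{che2025} do not involve the prior. The next result covers this regime, again without the factor $n^{1/4}$. It uses the scalar Hoeffding inequality and plays no part in the proof of Theorem~\ref{thm:main}.

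\begin{proposition}
\label{prop:uniform}
Suppose Assumptions~\ref{ass:model} and~\ref{ass:bounded} hold and $\eps_1>0$. Let $\delta\in(0,1)$ and $\ell\equiv\log(2d^2KT/\delta)$, and let $n$ be large enough that $\rho\equiv dC\sqrt{2\ell/n}\,/(s^2\gamma\lambda_1\eps_1)\le1/2$. With probability at least $1-\delta$, simultaneously for all priors allowed by Assumption~\ref{ass:model},
\[
|\widehat J_1-\overline J_1|\le\frac{2C}{s\gamma}\Big(\frac{Kd}{\lambda_1\eps_1}\Big)^{3/2}\sqrt\ell.
\]
The same holds for $|\widehat J_t-\overline J_t|$ if $\eps_t>0$, with $\lambda_t\eps_t$ in place of $\lambda_1\eps_1$.
\end{proposition}

\section{Conclusion}
\label{sec:conclusion}

We have given an elementary proof of the approximation theorem of~\cite{che2025}, with an error bound that does not grow with the number of users. The proof also shows why the theorem holds: with a fixed prior and a fixed positive exploration rate, one large batch already brings the greedy policy close to perfect information. The choice of schedule is more delicate when exploration rates shrink with $n$, or when the dimension is comparable to the batch size. Finding the sharp error in those regimes is a natural next step.

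\appendix
\section{Appendix}
\label{sec:appendix}

We use without comment that inversion reverses the order of positive definite matrices, and that $\tr(MS)\le\tr(M'S)$ when $M\preceq M'$ and $S\succeq0$.

\paragraph{Proof of Proposition~\ref{prop:regret}}
Condition on the design before period $t$. The posterior mean $\beta_{t,a}$ is an affine function of $\theta_a$ and of the noise of the users who explored item $a$. Hence the $\beta_{t,a}$ are independent Gaussians. By the laws of total expectation and total covariance, they have means $\beta_{1,a}$ and covariances $\Sigma_{1,a}-\Sigma_{t,a}$. A user in period $t$ is independent of $\theta$ and of the past. The expected reward of this user is therefore $\E[\max_aX^\top\beta_{t,a}]=V(\Sigma_t)$ if served greedily, and $\E[X^\top\bar\beta_1]$ if served at random. Averaging over the design and summing over users gives $J_1$. \qed

\paragraph{Proof of Lemma~\ref{lemma:perfect}}
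Let $v_a(S)\equiv X^\top(\Sigma_{1,a}-S_a)X$. Given $X$, the $K$ terms in the maximum defining $V(S)$ have the joint law of $X^\top\beta_{1,a}+\sqrt{v_a(S)}\,z_a$, with $z_a$ iid $N(0,1)$. Use the same $z_a$ for two covariances $S$ and $S'$. Since $|\max_ap_a-\max_aq_a|\le\sum_a|p_a-q_a|$ and $\E|z_a|\le1$,
\begin{align}
\label{eqn:coupling}
|V(S')-V(S)|\le\sum\nolimits_a\E_X\big|\sqrt{v_a(S')}-\sqrt{v_a(S)}\big|.
\end{align}
Now take $S'=0$ and use $\sqrt p-\sqrt q\le(p-q)/\sqrt p$ for $0\le q\le p$. Reading the ratios as zero when $X=0$, we get
\[
|V(0)-V(S)|\le\sum_a\E_X\bigg[\frac{X^\top S_aX}{\sqrt{v_a(0)}}\bigg]=\sum_a\tr(W_aS_a),
\qquad
W_a\equiv\E\bigg[\frac{XX^\top}{\sqrt{X^\top\Sigma_{1,a}X}}\bigg].
\]
The matrix $W_a$ has operator norm at most $\sqrt{C/\lambda_{\min}(\Sigma_1)}=\kappa\gamma$. It vanishes on $\ker\I$, because $\I w=0$ forces $X^\top w=0$ almost surely. Hence $W_a\preceq\kappa\I$, and the lemma follows. \qed

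\paragraph{Proof of Lemma~\ref{lemma:variance}}
Fix $a$. Let $Y_1,\dots,Y_m$ be the vectors $Y_{i,a}$ for $i\in B$, and let $Y_{m+1}$ be an independent draw from the same first-batch distribution. Put $P_j\equiv\Sigma_{1,a}^{-1}+\sum_{i\le j}Y_iY_i^\top$. Since $Y_{m+1}Y_{m+1}^\top\preceq L\Sigma_{1,a}^{-1}\preceq LP_m$, we have $P_m^{-1}\preceq(1+L)P_{m+1}^{-1}$. Therefore
\begin{align*}
\eps_1\E[\tr(\I\Sigma_a^B)]=\E[Y_{m+1}^\top P_m^{-1}Y_{m+1}]
&\le(1+L)\,\E[Y_{m+1}^\top P_{m+1}^{-1}Y_{m+1}]\\
&=\frac{1+L}{m+1}\,\E\Big[\tr\Big(P_{m+1}^{-1}\sum_{i\le m+1}Y_iY_i^\top\Big)\Big]
\le\frac{(1+L)d}{m+1}.
\end{align*}
The last equality holds because $P_{m+1}$ is a symmetric function of the iid vectors $Y_1,\dots,Y_{m+1}$. The last inequality holds because $\sum_{i\le m+1}Y_iY_i^\top\preceq P_{m+1}$. Summing over $a$ completes the proof. \qed

\paragraph{Proof of Theorem~\ref{thm:main}}
The first-period terms of $\widehat J_1$ and $\overline J_1$ agree. For $t\ge2$ we have $\Sigma_t\preceq\Sigma_2$ and $\overline\Sigma_t\preceq\overline\Sigma_2$. Comparing both $V(\Sigma_t)$ and $V(\overline\Sigma_t)$ with $V(0)$ by Lemma~\ref{lemma:perfect} gives
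\begin{align}
\label{eqn:reduction}
|\widehat J_1-\overline J_1|\le n\kappa\,U(\overline\Sigma_2)+n\kappa\,U(\Sigma_2)\le c+n\kappa\,U(\Sigma_2).
\end{align}
In the second step we used $\eps_1n_1\I\preceq\overline\Sigma_{2,a}^{-1}$, which gives $U(\overline\Sigma_2)\le Kd/(\eps_1n_1)$. By Lemma~\ref{lemma:variance} with $m=n_1$, the last term of~\eqref{eqn:reduction} has mean at most $c$. Thus $|J_1-\overline J_1|\le2c$.

For the tail bound, let $k=\lceil\log_2(1/\delta)\rceil$. Fix $k$ disjoint, possibly empty, groups $B_1,\dots,B_k$ of $m=\lfloor n_1/k\rfloor$ users from the first batch. The variables $n\kappa\,U(\Sigma^{B_j})$ are independent. Since $m+1>n_1/k$, each has mean at most $ck$ by Lemma~\ref{lemma:variance}, and so exceeds $2ck$ with probability at most $1/2$ by Markov's inequality. Each is also at least $n\kappa\,U(\Sigma_2)$, because $\Sigma_2\preceq\Sigma^{B_j}$. Hence
\[
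\mathbb P\big(n\kappa\,U(\Sigma_2)>2ck\big)\le2^{-k}\le\delta.
\]
Outside this event, \eqref{eqn:reduction} is at most $c+2ck\le3ck$. \qed

\paragraph{Proof of Proposition~\ref{prop:uniform}}
For $t\ge2$ and an item $a$, let $G$ and $\overline G$ be the empirical and population sums in~\eqref{eqn:cov}, so that $\overline G=\E[G]\succeq\eps_1n_1\I$. Hoeffding's inequality~\cite{hoeffding1963} states that a sum of at most $n$ independent variables in $[-b,b]$ deviates from its mean by more than $b\sqrt{2n\ell}$ with probability at most $2e^{-\ell}$. Apply it to every entry of every $G$, with $b=C/s^2$. With probability at least $1-\delta$, for all $t\ge2$ and all $a$,
\[
\|G-\overline G\|_{\mathrm{op}}\le dCs^{-2}\sqrt{2n\ell}=\rho\gamma\eps_1n_1.
\]
This event does not involve the prior. Both matrices vanish on $\ker\I$ almost surely, so on this event $\pm(G-\overline G)\preceq\rho\overline G$. As $\rho\le1/2$, each of $G$ and $\overline G$ is at most $1+2\rho$ times the other.

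Fix $x\in\R^d$ and write $\Sigma=\Sigma_{1,a}$. For $H\succeq0$, let $u(H)\equiv x^\top(\Sigma^{-1}+H)^{-1}x$ and $v(H)\equiv x^\top\Sigma x-u(H)$. Completing the square gives the parallel-sum formula~\cite{anderson1969}
\[
v(H)=\min_w\big\{(w-\Sigma x)^\top\Sigma^{-1}(w-\Sigma x)+w^\top Hw\big\},
\]
with minimizer $w=(\Sigma^{-1}+H)^{-1}x$. For this $w$, the term $w^\top Hw$ is at most $v(H)$, and also at most $w^\top(\Sigma^{-1}+H)w=u(H)$. If $0\preceq H'\preceq(1+2\rho)H$, then using the same $w$ for $H'$ yields
\[
v(H')\le v(H)+2\rho\sqrt{u(H)v(H)}\le\big(\sqrt{v(H)}+\rho\sqrt{u(H)}\big)^2.
\]
Apply this to $G$ and $\overline G$ in both orders. Since $u(G)\le2u(\overline G)$, we obtain $|v(G)^{1/2}-v(\overline G)^{1/2}|\le\rho\,(2u(\overline G))^{1/2}$. The mean of $u(\overline G)$ over $x\sim\mu$ is $s^2K\tr(\I\overline\Sigma_{t,a})\le s^2Kd/(\eps_1n_1)$. By~\eqref{eqn:coupling} and Jensen's inequality,
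\[
|\widehat J_1-\overline J_1|\le nK\rho s\sqrt{2Kd/(\eps_1n_1)},
\]
which is the stated bound. Renumbering the periods gives the claim for $\widehat J_t$. \qed

\end{document}
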